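# The Price of Label Symmetry: Local Algorithms for Min-k-Partition on Random Regular Graphs with Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-k-Partition is invariant under renaming its $k$ labels, and many solvers, including mirror descent, inherit this symmetry. We prove that, for local algorithms on random regular graphs with $k$ large, the symmetry lowers the algorithmic threshold. Let the degree be $\lceil k(\log k+a\log\log k)\rceil$ with fixed $0\le a<3$. The least fraction of vertices that a label-symmetric local algorithm must leave unlabeled in order to avoid conflicts is
$$\big(\max\{a-1,0\}+o(1)\big)\,\frac{\log\log k}{\log k}.$$
Such algorithms therefore stop, to second order, at the freezing threshold of random graph coloring, however large their constant depth. In contrast, for $1<a<2$ there are Lifted Geometry-Aligned Graph Neural Networks (LGA-GNNs), of size independent of the number of nodes, whose normalized objective is arbitrarily close to zero. Lifting thus improves on the underlying mirror descent by an unbounded factor, and it can do so only by breaking label symmetry. If the edges carry random label permutations, the symmetric threshold applies to all local algorithms.

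## 1 Introduction

Min-k-Partition asks for an assignment of $k$ labels to the vertices of a graph with as few monochromatic edges as possible. Its zero-cost solutions are the proper colorings. On random $r$-regular graphs, a central question is how large $r$ can be before efficient algorithms stop finding solutions of nearly zero cost.

Classical list-coloring heuristics succeed on random graphs up to degree about $k\log k$ (Achlioptas & Molloy, 1997), which is also where the solution space shatters (Achlioptas & Coja-Oghlan, 2008). The transitions in the solution space are known more precisely. Reconstruction on trees (Sly, 2009) and freezing in Erdős–Rényi graphs (Molloy, 2018) both begin at degree
$$k\big(\log k+\log\log k+O(1)\big).\tag{1}$$
Freezing has been proposed as the cause of algorithmic failure (Zdeborová & Krzakala, 2007). The corresponding hardness theorem is less precise. Building on Gamarnik & Sudan (2017), Rahman & Virág (2017) bound the independent sets found by local algorithms, which rules out local coloring beyond degree $(1+o(1))k\log k$.

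Learned solvers based on graph neural networks (Schuetz et al., 2022; Qiu et al., 2025) face such bounds when their depth and weights are fixed (Gamarnik, 2023). Anonymous (2027) obtains LGA-GNNs by lifting mirror descent for a geometry-aligned KL (GA-KL) divergence to higher dimension and adding trainable matrices. That paper proves that lifted networks can imitate mirror descent, and observes experimentally that they do better. It does not determine whether lifting can reach solutions that additional mirror steps cannot.

We answer this question through one structural difference: mirror descent commutes with permutations of the labels, whereas lifted layers need not. Symmetry is a design consideration in neural coloring (Pellizzoni & Weber, 2026), and symmetric and unrestricted rules have been compared at a given radius for Max-Cut on cycles (arXiv:2612.06404). We know of no earlier separation on random regular graphs that persists at arbitrary depth. First-order bounds cannot detect one, because symmetric greedy algorithms already attain them.

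Our main contributions, all for sufficiently large $k$, are as follows:

- **Symmetry Barrier.** At degrees $k(\log k+a\log\log k)$ with $0\le a<3$, we determine the optimal performance of label-symmetric local partial colorings to second order. They begin to fail at the location (1). The upper bound is the main result.
- **Strict Benefit of Lifting.** For $1<a<2$, suitable LGA-GNNs have arbitrarily small normalized objective. Every label-symmetric local algorithm stays above a positive constant that does not depend on its depth.
- **Permuted Constraints.** With random permutations on the edges, the barrier holds for all local algorithms. Ordinary and permuted coloring thus have different thresholds for local algorithms, although their colorability thresholds are conjectured to agree (Dani et al., 2012).

## 2 Preliminaries: Local Algorithms and Label Symmetry

Let $\boldsymbol W$ be the adjacency matrix of a uniformly random $r$-regular graph with $N$ nodes and edge set $\mathcal E$. For $\boldsymbol X\in\Delta_k^N$, a matrix whose rows are probability vectors, put $f(\boldsymbol X)=\frac12\operatorname{Tr}(\boldsymbol X^\top\boldsymbol W\boldsymbol X)$. The *normalized objective* $f(\boldsymbol X)/|\mathcal E|$ is the expected fraction of monochromatic edges when each node samples a label from its row.

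On regular graphs the GA-KL node weights equal one. The mirror update and the lifted layer of Anonymous (2027) are then
$$\boldsymbol X^{(m+1)}=\operatorname{Softmax}\big(\log\boldsymbol X^{(m)}-\eta_m\boldsymbol W\boldsymbol X^{(m)}\big),\tag{2}$$
$$\boldsymbol Y^{(m+1)}=\operatorname{Softmax}\big(\log(\boldsymbol Y^{(m)})\boldsymbol U^{(m)}-\eta_m\boldsymbol W\boldsymbol Y^{(m)}\boldsymbol V^{(m)}\big).\tag{3}$$
An LGA-GNN stacks layers (3), with input and output width $k$ and hidden widths at least $k$. Both methods start from the softmax of independent standard Gaussian logits. Any known rescaling of the logits can be absorbed in the first layer of our networks, and does not affect our lower bounds.

As $N\to\infty$, the graph converges locally to the $r$-regular tree $\mathbb T_r$ with root $o$.

**Definition 2.1 (Local and label-symmetric algorithms).** A *local algorithm* places i.i.d. seeds $\xi_v$, from a standard probability space, on the vertices of $\mathbb T_r$. Its output $\sigma_v$ is a fixed measurable function of the isomorphism type of a seeded ball of finite radius around $v$.

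For outputs in $[k]\cup\{\bot\}$, where $\bot$ means unlabeled, the algorithm is:

- *proper* if adjacent vertices almost surely never share a label in $[k]$;
- *label-symmetric* if $S_k$ acts on the seed space by measure-preserving maps and $\sigma(\pi\xi)=\pi\sigma(\xi)$ for all $\pi\in S_k$, where $\pi\bot=\bot$.

Any number of steps of (2), followed by sampling, is label-symmetric. Its seed consists of one Gaussian logit and one Gumbel sampling variable per label. The definition also covers label-equivariant GNNs with this initialization, and simulated annealing run from a uniform assignment for any fixed number of parallel rounds.

Throughout, logarithms are natural and
$$\Lambda=\log k,\qquad \lambda=\log\log k,\qquad L=r/k.$$
The *load* of a proper algorithm is $L\cdot\mathbb P(\sigma_o\ne\bot)$. Unless stated otherwise, $o(1)$ refers to $k\to\infty$. We use two published facts, valid for $r\ge3$.

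**Proposition 2.2 (Edge–vertex entropy inequality;** Bowen, 2010; Backhausz & Szegedy, 2018**).** *If a local algorithm has outputs $Z_v$ in a finite set, then $\frac r2 I(Z_u;Z_v)\le H(Z_o)$ for adjacent $u,v$. Here $H$ is entropy and $I$ is mutual information.*

**Proposition 2.3 (Spectral bound;** Backhausz et al., 2015, Theorem 2.2**).** *If a local algorithm outputs a set $U$ with $\mathbb P(o\in U)=x$, then the number $\deg_U(o)$ of neighbors of $o$ in $U$ satisfies $\mathbb E(\deg_U(o)-xr)^2\le4rx$.*

## 3 The Threshold for Label-Symmetric Algorithms

### 3.1 The Symmetry Barrier

**Theorem 3.1 (Symmetry barrier).** *Let $k$ be sufficiently large and $3\le r\le k(\Lambda+3\lambda)$. Every proper label-symmetric local algorithm on $\mathbb T_r$ has load at most*
$$\Lambda+\lambda+\lambda^{3/4}.$$

The following heuristic explains the first two terms. Perturb the seeds so that a fraction of about $1/\Lambda$ of the vertices take new labels. Describing each change costs $\lambda$ nats to locate the vertex and $\Lambda$ nats to name its label. At load $\ell$, each change must satisfy new constraints of probability $e^{-\ell}$. Hence $\ell\lesssim\Lambda+\lambda$. Symmetry makes all label classes change at the same rate, so that this accounting applies to all of them together.

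The difficulty is that vertices can also return to labels they held before. Such returns generate entropy without obviously generating constraints. The proof builds an adaptive family of correlated runs in which new constraints pay for the returns as well.

Correlated runs were introduced in this setting by Gamarnik & Sudan (2017). We use the partial resampling of Rahman & Virág (2017), the idea of adding runs with a prescribed amount of new mass from Wein (2022), and tree-structured couplings as in Huang & Sellke (2022).

**Theorem 3.2 (Matching algorithm).** *Let $k$ be sufficiently large and $k\Lambda\le r\le k(\Lambda+3\lambda)$. Some proper label-symmetric local algorithm on $\mathbb T_r$ has load at least $\min\{L,\ \Lambda+\lambda-2\log\lambda\}-1$.*

Let $u_{\rm sym}(k,r)$ be the infimum of $\mathbb P(\sigma_o=\bot)$ over proper label-symmetric local algorithms. Write $r_a=\lceil k(\Lambda+a\lambda)\rceil$. Dividing the two load bounds by $L$ gives a sharp law.

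**Corollary 3.3 (Price of symmetry).** *For fixed $a\in[0,3)$,*
$$u_{\rm sym}(k,r_a)=\big(\max\{a-1,0\}+o(1)\big)\,\lambda/\Lambda .$$

### 3.2 Consequences for Mirror Descent and Permuted Constraints

**Corollary 3.4 (Depth-independent error floor).** *Fix $a\in(1,3)$ and let $r=r_a$. Every label-symmetric local algorithm with outputs in $[k]$ makes an edge monochromatic with probability at least*
$$\delta_{k,a}:=\frac{u_{\rm sym}(k,r)}{r}=(a-1+o(1))\,\frac{\log\log k}{k\log^2k}.$$
*In particular, mirror descent (2) satisfies $\liminf_{N\to\infty}\mathbb E f(\boldsymbol X^{(M)})/|\mathcal E|\ge\delta_{k,a}$ for any deterministic step sizes and any deterministic $M\le\frac13\log_rN$. Both may depend on $N$.*

In *permuted coloring*, each edge carries an independent uniform permutation $\pi_{uv}=\pi_{vu}^{-1}$, and labels $\tau_u,\tau_v$ conflict if $\tau_u=\pi_{uv}(\tau_v)$. A local algorithm may read the permutations in its ball.

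**Corollary 3.5 (Permuted coloring).** *For permuted coloring of $\mathbb T_r$, the infimum of the unlabeled fraction over all conflict-free local algorithms equals $u_{\rm sym}(k,r)$.*

Theorem 3.1 is proved in Appendix A, and the remaining results of this section in Appendix B.

## 4 Lifted GNNs Beyond the Symmetry Barrier

### 4.1 Representing Symmetry-Breaking Algorithms

To show that the barrier is caused by symmetry, we need an algorithm that passes it. It suffices to fill the label classes one at a time and to improve each class by swaps before starting the next.

**Proposition 4.1 (Sequential labeling).** *Let $k$ be sufficiently large, $3\le r\le k(\Lambda+2\lambda-8)$ and $\varepsilon>0$. Some proper local algorithm on $\mathbb T_r$ has $\mathbb P(\sigma_o=\bot)\le\varepsilon$.*

The layer (3) is expressive enough to run this algorithm.

**Proposition 4.2 (Representation of local algorithms).** *For every local algorithm on $\mathbb T_r$ with outputs in $[k]$, where $k\ge2$, and every $\varepsilon>0$, there are an LGA-GNN and a coupling of the seeds such that the network's sampled label agrees with the algorithm's at each vertex with probability at least $1-\varepsilon$.*

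### 4.2 Separation

**Theorem 4.3 (Lifting is strictly stronger).** *Fix $a\in(1,2)$, let $k$ be sufficiently large, and let $r=r_a$. On random $r$-regular graphs, as $N\to\infty$:*

1. *For every $\varepsilon>0$, some LGA-GNN depending only on $(k,r,\varepsilon)$ has limiting expected normalized objective at most $\varepsilon$.*
2. *Every label-symmetric local algorithm, including mirror descent with any fixed number of steps, has limiting expected normalized objective at least $\delta_{k,a}>0$.*

The proofs for this section are in Appendix C.

## 5 Conclusion

For large $k$, the freezing threshold gives the limit of label-symmetric local algorithms to second order. Lifted networks pass this limit, and any local architecture that does so must break the symmetry of the objective.

The results have three limitations. They require very large $k$ and say nothing about $k=2,3$. They establish that good weights exist, but not that training finds them. They also do not cover depths beyond the diameter of the graph, where a symmetric algorithm could agree globally on an order of the labels.

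## A Proof of Theorem 3.1

Suppose the theorem fails. Choose a proper label-symmetric local algorithm whose load $\ell$ exceeds $\Lambda+\lambda+\lambda^{3/4}$ and is within $1$ of the supremum over such algorithms. Then
$$\Lambda\le\ell=r\,\mathbb P(\sigma_o=1)\le L\le2\Lambda,\qquad L\,\mathbb P(\sigma_o=\bot)\le2\lambda .$$
All implicit constants are absolute. By symmetry, $L$ times an expected sum over labels equals $r$ times the expected term for label 1. We use this conversion throughout.

### A.1 Families of Correlated Runs

Give each vertex an independent uniform *clock* in $[0,1]$, and draw a seed array called the *spine*. One array *branches at time $t$* from another if it copies the seeds of the vertices with clock at most $t$ and has fresh seeds elsewhere. A *sample* is the output of the algorithm on such an array.

Let $m(t)$ be the conditional probability that the spine gives the root label 1, given all clocks and the spine seeds with clock at most $t$. This is a martingale with $m(0)=\ell/r$. The algorithm reads finitely many seeds, so all expectations below are continuous in the branching times. Define
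$$h(t)=r\,\mathbb E\big[m(t)\min\{\log(1/m(t)),\lambda\}\big],\qquad q(t)=r\,\mathbb E\,m(t)^2 .$$
By Jensen's inequality, $h$ is nonincreasing and $q$ is nondecreasing. Also $h\le2\Lambda\lambda$ and $q\le2\Lambda$.

Choose a grid of at most $4\Lambda+2$ times, including $0$ and $1$, such that between consecutive times $h$ changes by at most $\lambda$ and $q$ by at most $1$. At each grid time, let $\lceil\Lambda\rceil$ samples branch independently from the spine. These are the *anchors*, and there are at most $5\Lambda^2$ of them.

For $t\le s$, a *$(t,s)$-group* is formed in two steps. A hidden array branches from the spine at time $t$. The samples of the group then branch independently from the hidden array at time $s$.

A *family* consists of the anchors and finitely many groups. Its joint output $Z_v$ is again produced by a local algorithm, and its law is invariant under simultaneous relabeling. Let $J$ be the set of samples in which the root has label 1. A tilde denotes an independent copy of the whole construction. Put
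$$S=L\,H(Z_o),\qquad C=\frac{r^2}{2}\,\mathbb P(J\cap\tilde J\ne\emptyset),\qquad \Phi=S-C .$$

**Lemma A.1 (Entropy bounds constraints).** *Every family of $n\le\Lambda^{10}$ samples has $\Phi\ge-1$.*

*Proof.* Let $p$ be the probability that $Z_o$ and $\tilde Z_o$ share a label in some sample. Adjacent vertices $u,v$ never do. Data processing therefore gives $I(Z_u;Z_v)\ge-\log(1-p)\ge p$.

A given label is shared with probability $2C/r^2$. The root uses at most $n$ labels, so by symmetry it uses two given labels with probability at most $n^2/(k(k-1))$. The Bonferroni inequality yields $p\ge2kC/r^2-n^4/k^2$. By Proposition 2.2,
$$S\ge Lrp/2\ge C-L^2n^4/(2k)\ge C-1.\qquad\square$$

**Lemma A.2 (Extension).** *To any family of at most $\Lambda^5$ samples one can add a group of $j$ samples, for some $1\le j\le2\Lambda^7$, so that $\Phi$ decreases by at least $j$.*

The two lemmas give a contradiction. The anchors alone have $\Phi\le5\Lambda^2L\log(k+1)\le11\Lambda^4$. Apply Lemma A.2 until the size first exceeds $\Lambda^5$. The resulting family has at most $\Lambda^{10}$ samples, and
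$$\Phi\le11\Lambda^4+5\Lambda^2-\Lambda^5<-1.$$
It remains to prove Lemma A.2.

### A.2 Estimates for One Group

Fix a family of at most $\Lambda^5$ samples, called the *base*. A label is *new* if the root has it in no base sample, and *old* otherwise. Let $\nu$ be the indicator that label 1 is new, and define
$$R(t)=r\,\mathbb E[\nu\,m(t)].$$
We have $r\,\mathbb P(\nu=0)\le2\Lambda^6$, so $R(0)\ge\Lambda/2$. Also $R(1)=0$, because the anchors at time $1$ equal the spine's output. For $0<R\le\Lambda/2$, let $t_R$ be the first time at which $R(t)=R$. It is nonincreasing in $R$.

For a $(t,s)$-group, let $\mu$ be the value of $m(s)$ computed from the hidden array. It has the same law as $m(s)$. Given the clocks, the base and the hidden array, the samples of the group give the root label 1 independently with probability $\mu$. Jointly with the base, each sample is distributed as one branching from the spine at time $t$. Hence $r\,\mathbb E[\nu\mu]=R(t)$.

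Put $g=\lceil\Lambda^7\rceil$, and define
$$\mathcal H_i=\sum_{j=1}^i\frac1j,\qquad T_i(x)=\sum_{j=1}^i\frac{(1-x)^j}{j},\qquad d_i(s)=r\,\mathbb E\big[m(s)(1-m(s))^i\big].$$
For $i\le g$ we have $T_i(x)\le\min\{\log(1/x),8\lambda\}$, so
$$\sum_{j=1}^i\frac{d_j(s)}{j}=r\,\mathbb E\big[m(s)T_i(m(s))\big]\le8h(s).\tag{4}$$
Below, $\Delta$ denotes the increment caused by adding samples.

**Lemma A.3 (Entropy of one sample).** *Add one sample to a family containing the base. Suppose that the added sample and $i\in[1,g]$ existing samples, called guides, are distributed as independent branches at time $s$ from a common array. Let $\rho$ be $r$ times the probability that the root has label 1 in the added sample, but in no guide and no base sample. Then*
$$\Delta S\le\Lambda\rho+O\big(h(s)+\lambda d_i(s)+\lambda^2\big).$$

*Proof.* Conditional entropy is at most the expected logarithmic loss of any predictor. With probability $1-3/\Lambda$, predict the output of a uniform guide. With probability $1/\Lambda$ each, predict $\bot$, the output of a uniform base sample, or a uniform label.

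The output $\bot$ costs at most $\lambda$, and so contributes $O(\lambda^2)$ to $\Delta S$. A label shown by no guide costs at most $6\lambda$, plus $\Lambda$ if it is new. These labels contribute at most $6\lambda d_i(s)+\Lambda\rho$.

A label shown by $j\ge1$ guides costs at most
$$\log(i/j)+4/\Lambda\le2(\mathcal H_i-\mathcal H_j)+4/\Lambda.$$
If $j$ is binomial with parameters $(i,x)$, then $\mathbb E[\mathcal H_i-\mathcal H_j]=T_i(x)$. Indeed, the $n$-th trial increases $\mathbb E\mathcal H_j$ by $(1-(1-x)^n)/n$. By (4), these labels contribute $O(h(s)+1)$. $\square$

For the first sample of a $(t,s)$-group, take as guides the anchors at the last grid time $\tau\le t$. Jointly with them, this sample is distributed as one more independent branch at time $\tau$. For $i=\lceil\Lambda\rceil$, monotonicity of $d_j$ in $j$ and (4) give $\lambda d_i(\tau)\le\mathcal H_id_i(\tau)\le8h(\tau)$. Since $h(\tau)\le h(t)+\lambda$, the first sample satisfies
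$$\Delta S\le\Lambda R(t)+O\big(h(t)+\lambda^2\big).\tag{5}$$
The same anchors and the martingale property give
$$r\,\mathbb E[\nu\,m(t)^2]\le r\,\mathbb E\big[m(t)^2(1-m(\tau))^i\big]\le r\,\mathbb E\big[m(\tau)^2(1-m(\tau))^i\big]+q(t)-q(\tau)\le3.\tag{6}$$

The next lemma is the only place where we use that the load is nearly maximal.

**Lemma A.4 (Departures and arrivals).** *For $m=m(s)$ and an integer $K\ge2$,*
$$r\,\mathbb E[m-m^K]\le r\,\mathbb E\big[(1-m)-(1-m)^K\big]+K.$$

*Proof.* Let $m_{v,c}$ be the analogue of $m(s)$ for vertex $v$ and label $c$. Properness implies $m_{u,c}+m_{v,c}\le1$ on every edge.

Fix $\theta\in(0,\frac12]$ and modify the spine's output as follows. If $m_{v,c}>1-\theta$ for some $c$, give $v$ label $c$. Otherwise, keep its label if that label has conditional probability at least $\theta$, and output $\bot$ if not. The result is a proper label-symmetric local algorithm. Its load is at most $\ell+1$, which means that
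$$r\,\mathbb E[\,1-m;\ 1-m<\theta\,]\le r\,\mathbb E[\,m;\ m<\theta\,]+1.\tag{7}$$

The function $\psi(x)=1-2x+x^K-(1-x)^K$ is concave on $[0,\frac12]$ and vanishes at both endpoints. Thus $\varphi(x)=\psi(x)/x$ is nonincreasing on this interval, from $K-2$ to $0$. Integrating (7) against $-\varphi'(\theta)\,d\theta$ gives
$$r\,\mathbb E[\psi(1-m);\ m>\tfrac12]\le r\,\mathbb E[\psi(m);\ m<\tfrac12]+K.$$
Since $\psi(1-x)=-\psi(x)$, this says that $r\,\mathbb E\psi(m)\ge-K$, which is the claim. $\square$

### A.3 Proof of Lemma A.2

Let $\Gamma\ge20$ be a large absolute constant, fixed in Case 1. Consider the scales $R=4^j\Gamma\lambda\le\Lambda/2$, for $j\ge0$. Call a scale *heavy* if $h(t_R)>\Gamma\lambda R$.

**Case 1: some scale is heavy.** Let $R_*$ be the largest heavy scale. Since $h\le2\Lambda\lambda$, we have $R_*<2\Lambda/\Gamma$. So $R=4R_*$ is also a scale, and it is not heavy. Put $t=t_R$, $s=t_{R_*}$ and $h_*=h(s)$. Then
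$$R_*\ge\Gamma\lambda,\qquad h_*>\Gamma\lambda R_*,\qquad h(t)\le4h_*.\tag{8}$$

Add a $(t,s)$-group one sample at a time, indexed by $i=0,\dots,g$. Give the increments weights $w_0=1$ and $w_i=1/i$ for $i\ge1$. Write
$$Q=R+r\,\mathbb E[\nu\mu T_g(\mu)].$$

*Entropy.* For sample $0$, use (5). For sample $i\ge1$, use Lemma A.3 with the earlier samples of the group as guides, so that $\rho=r\,\mathbb E[\nu\mu(1-\mu)^i]$. Summing with the help of (4),
$$\sum_iw_i\,\Delta_iS\le\Lambda Q+O\big(h(t)+\lambda h_*+\lambda^3\big).\tag{9}$$

*Constraints.* Suppose both independent copies have label 1 in sample $i$, they share it in no earlier sample of the group, and it is new for at least one copy. Then sample $i$ is the first element of $J\cap\tilde J$. By inclusion–exclusion,
$$\Delta_iC\ge r^2\,\mathbb E\big[\nu\mu\tilde\mu(1-\mu\tilde\mu)^i\big]-R^2/2 .$$
Therefore
$$\sum_iw_i\,\Delta_iC\ge\ell R+r^2\,\mathbb E\big[\nu\mu\tilde\mu\,T_g(\mu\tilde\mu)\big]-O(\lambda R^2).\tag{10}$$

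The function $T_g$ is decreasing. If $\mu\ge\Lambda^{-6}$, then $(1-x)^g\le1/e$ for all $x\ge\mu/\Lambda$, and hence
$$T_g(\mu\tilde\mu)-T_g(\mu)=\int_{\mu\tilde\mu}^{\mu}\frac{1-(1-x)^g}{x}\,dx\ge\frac12\min\{\log(1/\tilde\mu),\lambda\}.$$
The remaining values of $\mu$ carry little mass. Replacing $\mu$ by $m(s)$, which has the same law, and splitting according to $\nu$ gives
$$r\,\mathbb E[\mu;\ \mu<\Lambda^{-6}]\le R(s)+\Lambda^{-6}\,r\,\mathbb P(\nu=0)\le R_*+2 .$$
Since $\tilde\mu$ is independent of $(\nu,\mu)$ and $r\,\mathbb E\tilde\mu=\ell$, inequality (10) becomes
$$\sum_iw_i\,\Delta_iC\ge\ell Q+\tfrac12(R-R_*-2)h_*-O(\lambda R^2)\ge\ell Q+R_*h_*-O(\lambda R_*^2).$$

*Conclusion.* Subtract this from (9), and use $\ell\ge\Lambda$ and (8). We obtain
$$\sum_iw_i(\Delta_i\Phi+1)\le-R_*h_*+O(R_*h_*/\Gamma).$$
The implicit constant does not depend on $\Gamma$. Fix $\Gamma$ so that the right side is negative. The weights are nonincreasing, so the left side is a nonnegative combination of the prefix sums $\sum_{i<j}(\Delta_i\Phi+1)$. One of these sums is negative, and that prefix is the required group.

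**Case 2: no scale is heavy.** Put
$$R=\Gamma\lambda,\qquad t=t_R,\qquad K=\lceil\lambda^{2/3}\rceil,\qquad R_0=\lambda^{3/4}.$$
Then $h(t)=O(\lambda^2)$. Add a $(t,s)$-group of $K$ samples. Let $B\subseteq[K]$ be the set of those in which the root has label 1, and put $F=r\,\mathbb P(\nu=1,\ B\ne\emptyset)$.

At $s=1$ we have $F=R\le KR_0$. At $s=t$, the Bonferroni inequality and (6) give $F\ge KR-\frac32K^2\ge KR_0$. By continuity, choose $s$ so that
$$F=KR_0.$$
Define
$$A=r\,\mathbb P(B\ne\emptyset,\ 1\notin B),\qquad D=r\,\mathbb P(1\in B,\ B\ne[K]).$$
Lemma A.4 says that $D\le A+K$. Splitting according to $\nu$ gives $A=F-R+A_{\rm old}$, where $A_{\rm old}\ge0$ is the contribution of $\nu=0$.

*Entropy.* The first sample is covered by (5). Describe the others in three steps.

1. If the first output is a label, state whether all $K$ outputs are equal, predicting "no" with probability $1/\Lambda$. This contributes $\lambda D+O(1)$.
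2. If the answer is no, or if the first output is $\bot$, state which outputs are $\bot$ and which agree. There are at most $(K+1)^K$ patterns. This contributes at most $(D+2\lambda)K\log(K+1)$.
3. Name each label other than the first output. Use one bit to say whether it is old, followed by $5\lambda$ nats for an old label or $\Lambda$ nats for a new one. This contributes at most $A+5\lambda A_{\rm old}+\Lambda(F-R)$.

Since $D\le A+K$ and $A\le F+A_{\rm old}$, the whole group satisfies
$$\Delta S\le F(\Lambda+\lambda+2K\log K)+7\lambda A_{\rm old}+O(\lambda^2).\tag{11}$$

*Constraints.* If label 1 is new for either copy, the two copies do not share it in the base. Exchanging the copies shows that
$$\Delta C\ge\frac{r^2}{2}\,\mathbb E\Big[\big(\nu+\nu(1-\tilde\nu)\big)\mathbf 1\{B\cap\tilde B\ne\emptyset\}\Big].$$
Fix $B$ of size $b\ge1$. The quantity $r\,\mathbb P(B\cap\tilde B\ne\emptyset)=r\,\mathbb E[1-(1-\mu)^b]$ is concave in $b$. It equals $\ell$ at $b=1$ and $\ell+A$ at $b=K$. It is therefore at least $\ell+A(b-1)/K$. By considering a single element of $B$, we also have
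$$r\,\mathbb P(\tilde\nu=0,\ B\cap\tilde B\ne\emptyset)\ge\ell-R.$$
Since $r\,\mathbb E[\nu|B|]=KR$, it follows that
$$\Delta C\ge\ell F-\tfrac12FR+\tfrac12A(R-R_0)\ge F\big(\ell-\tfrac12R_0\big)+\tfrac12A_{\rm old}(R-R_0)-\tfrac12R^2 .\tag{12}$$

*Conclusion.* Because $\Gamma\ge20$, the $A_{\rm old}$ term in (12) is at least the one in (11). Also $\ell-\Lambda-\lambda>R_0$ and $K\log K=o(R_0)$. Hence
$$\Delta\Phi\le-\tfrac13KR_0^2+O(\lambda^2)\le-K,$$
where the last step uses $KR_0^2\ge\lambda^{13/6}$. This proves Lemma A.2 and Theorem 3.1. $\square$

## B Proofs of the Matching Bound and the Corollaries

### B.1 Proof of Theorem 3.2

**The algorithm.** Put $b=\min\{L,\Lambda+\lambda-2\log\lambda\}$, $\beta=\Lambda^{-10}$ and $T=\lfloor\Lambda^{11}/100\rfloor$. We tune the parameters on the rooted tree in which every vertex has $r-1$ children. The load of an event is $L$ times its probability at the root of that tree.

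The seeds make vertices *early* with load $\Lambda-2\lambda$ and *late* with load $b-\Lambda+2\lambda\le3\lambda$. All other vertices stay unlabeled. Each early vertex chooses uniformly one of $4\lceil\Lambda^3\rceil$ slots. Those in the first quarter of the slots are *movers*. Each vertex also ranks the labels uniformly at random. A mover's *palette* consists of its top $\lceil\sqrt k\rceil$ labels.

A label is *free* at a vertex if no neighbor holds it at the start of the round. A vertex always proposes its best-ranked admissible label. The proposal succeeds unless a neighbor proposes the same label in the same round.

*Phase 1.* Process the slots in order. Each vertex in the current slot proposes a free label, if there is one. Movers use only their palettes.

*Phase 2.* In round $0$, a random set of labeled movers, of load $\beta$, give up their labels and take no further part. In round $t=1,\dots,T$, a label is *released* at a vertex if it is free and a neighbor gave it up in round $t-1$. Movers ignore their palette labels in this phase.

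- A late vertex proposes once, in the first round in which it sees a released label.
- A labeled mover that has not yet proposed in Phase 2, and sees a released label, proposes with probability $\varepsilon_t$. On success it gives up its first label.

We will choose $\varepsilon_t$ so that the successful movers of round $t$ have load exactly $\beta$. The algorithm is local, proper and label-symmetric.

**Occupancy estimates.** Call an error *negligible* if it is $O(k^{-c})$ for some absolute $c>0$. Until the root proposes, its children follow independent copies of the root's history. Each history involves at most two labels.

Consider an event attached symmetrically to a label, such as holding it, giving it up or proposing it in a given round. If the event has load $x=O(\Lambda)$, then for a given label it occurs at no child with probability $e^{-x}$, up to a negligible relative error. For two distinct labels such probabilities multiply, with the same accuracy, because one history involves both labels with probability $O(k^{-2})$. The moment estimates below follow from these statements by inclusion–exclusion.

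**Phase 1.** Up to negligible relative errors, the mean number of admissible free labels is at least $\Lambda^2$ for a non-mover and at least $k^{1/4}$ for a mover. By Chebyshev's inequality, the number is below half its mean with probability $O(\Lambda^{-2})$.

The expected number of these labels that some child proposes in the same round is an $O(\Lambda^{-2})$ fraction of the mean. The root chooses uniformly among its admissible labels, so it fails with probability $O(\Lambda^{-2})$. The labeled load $M_t$ at the start of each round of Phase 2 therefore lies in $[\Lambda-2\lambda-1,\ b]$.

**The influence of a mover.** A mover at the root already holds a label in Phase 2, so we must justify the occupancy estimates for it. Consider the run in which it takes no action in Phase 2.

Call a child *special* if, with the root deleted, it would ever propose a label in the root's palette. Blocking a label that a vertex does not propose leaves its behavior unchanged. The other children are therefore unaffected by the root, and they do not affect its Phase 1 outcome.

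Each child is special with probability $O(k^{-1/2})$. With all but negligible probability, at most $k^{0.6}$ children are special. Condition on such a set, on the seeds in their subtrees, and on the root's role and ranking. This determines the root's Phase 1 outcome and the at most $2k^{0.6}$ labels used by special children.

The other histories remain i.i.d. They are symmetric in the labels outside the palette, and their loads change negligibly. A given label outside the palette is held by none of them at the start of some round with probability at most $Tk^{-1+o(1)}$. Thus, with all but negligible probability, the special children affect neither the released labels nor the competing proposals for them. The occupancy estimates therefore also hold for a labeled mover, with negligible additive errors.

**Phase 2.** Suppose that the earlier rounds have been tuned, and let $X_t$ count the labels released at the root in round $t$. Up to negligible errors,
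$$\mathbb EX_t=x_t:=ke^{-M_t}(1-e^{-\beta}),\qquad\text{where}\qquad \frac{\beta\lambda^2}{2\Lambda}\le x_t\le3\Lambda^2\beta .$$
Only first labels are ever given up, so each label is released at most once. Consequently $\mathbb EX_sX_t\le x_sx_t$ for $s\ne t$, and $\mathbb EX_t(X_t-1)\le x_t^2$, again up to negligible errors.

We maintain $\varepsilon_t\le\bar\varepsilon_t:=20\beta/(\Lambda x_t)$, which is less than $1$. All proposals in round $t$ then have total load at most $\Lambda^{-7}$.

Take $\varepsilon_t=\bar\varepsilon_t$. After discarding earlier proposals and competing proposals, the successful movers have load at least
$$(1-o(1))\,\frac\Lambda5\,\bar\varepsilon_tx_t\Big(1-x_t-\sum_{s<t}\varepsilon_sx_s-\Lambda^{-7}\Big)>\beta,$$
because $\sum_{s<t}\varepsilon_sx_s\le20\beta T/\Lambda\le\frac15$. By continuity, some $\varepsilon_t\le\bar\varepsilon_t$ gives load exactly $\beta$.

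For a late vertex, $\sum_tX_t$ has mean at least $\lambda^2/300$, and its variance exceeds its mean by at most a negligible amount. It is therefore zero with probability $O(\lambda^{-2})$. Some released label meets a competing proposal with probability $O(\Lambda^{-7}\sum_tx_t)=O(\Lambda^{-4})$. So the late vertices that fail have load $O(1/\lambda)$.

The final labeled load is $b-o(1)$. All the failure estimates also hold when the root has $r$ children, which is the case of $\mathbb T_r$. $\square$

### B.2 Proof of Corollary 3.4

Suppose that an edge is monochromatic with probability $\delta$. Unlabel both endpoints of every monochromatic edge. This gives a proper label-symmetric local algorithm with unlabeled probability at most $r\delta$. Hence $\delta\ge u_{\rm sym}(k,r)/r$, uniformly in the radius.

In the random graph, the radius-$M$ neighborhood of a uniform edge contains a cycle with probability $O_r(r^{2M}/N)$. For $M\le\frac13\log_rN$, this tends to zero. On every other edge, rounded mirror descent has the same law as on $\mathbb T_r$. $\square$

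### B.3 Proof of Corollary 3.5

Given an algorithm $\tau$ for permuted coloring, add to each seed an independent uniform $g_v\in S_k$. On a tree, the permutations $\pi_{uv}=g_u^{-1}g_v$ are independent and uniform. Run $\tau$ on them and output $\sigma_v=g_v(\tau_v)$.

This output is proper and has the same unlabeled vertices as $\tau$. Replacing every $g_v$ by $\pi g_v$ fixes the edge permutations and replaces $\sigma$ by $\pi\sigma$. So $\sigma$ is label-symmetric.

Conversely, take a label-symmetric algorithm and a permuted instance. Each vertex $v$ acts on every seed in its ball by the product of the edge permutations along the path to $v$, and then runs the algorithm. The transported seeds are i.i.d. By symmetry, the outputs transported to $o$ form a single run of the algorithm. They are therefore conflict-free and have the same unlabeled probability. $\square$

## C Representation Proofs

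### C.1 Proof of Proposition 4.1

The construction combines batched greedy selection (Lauer & Wormald, 2007), swap moves (Dyer & Greenhill, 2000) and the removal of one color class at a time (Grimmett & McDiarmid, 1975).

**Lemma C.1 (One label class).** *For large $D$, a local algorithm on $\mathbb T_D$ produces an independent set of density at least $(\log D+\log\log D-6)/D$.*

*Proof.* Put $n=D-1$ and $\kappa=\log n$. We tune the algorithm on the rooted tree with $n$ children per vertex. The *mass* of an event is $n$ times its probability at that root.

A vertex is *muted* with probability $\frac12$. It belongs to the *insertion pool* or the *swap pool* with probability $\frac18$ each. It belongs to pool $j$ with probability $e^{j/4}/n$, for $1\le j\le\lfloor4(\kappa-4)\rfloor$; these probabilities sum to less than $\frac14$. Muted vertices, and vertices in no pool, never act.

The rooted tree and $\mathbb T_D$ differ only in the law of the number of unmuted children of the root. Compare the two binomial laws within $n^{2/3}$ of $n/2$. This shows that root events have the same probability in both trees, up to a factor $1+O(n^{-1/3})$ and an additive error $e^{-\Omega(n^{1/3})}$.

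We build an independent set $I$ in rounds. In each round, eligible vertices propose independently with a probability that we choose. A proposer joins $I$ unless a neighbor proposes in the same round. Each vertex will be eligible at most once. Until it proposes, its children therefore follow independent copies of the root's history.

Suppose that the proposals of a round have mass $x\le1$. Condition on which children have been in $I$ so far, and on their histories. The other children propose independently, each with probability at most $(1+o(1))x/n$. The joining mass is thus at least $x/3$. By continuity, eligible mass $E$ allows any joining mass up to $\min\{E,1\}/3$.

*Greedy phase.* In round $j$, the vertices of pool $j$ with no neighbor in $I$ are eligible, and we add mass $\frac14$. This is possible because the eligible mass is $(1-o(1))e^{1/4}\ge1$. Call the resulting vertices *old*. Their mass lies in $[\kappa-\frac{17}4,\ \kappa-4]$.

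*Swap phase.* In cycle $0$, evict random old vertices of mass $\frac14$. In cycle $t=1,\dots,\lfloor\kappa\rfloor$, call a vertex *touched* if one of its neighbors was evicted in cycle $t-1$. Then perform two rounds.

1. Touched vertices of the insertion pool with no neighbor in $I$ are eligible. Add mass $1/(t+3)$.
2. Touched vertices of the swap pool are eligible if they have exactly one neighbor in $I$ and that neighbor is old. Add mass $\frac14-n^{-1/4}$, and evict the old neighbors of the added vertices. Evict further random old vertices so that the evicted mass is $\frac14$.

The number of old neighbors of a vertex never increases. Eligibility requires that this number has just dropped to $0$ or to $1$, respectively. So each vertex is indeed eligible at most once.

On $\mathbb T_D$, each swap forces one eviction. Counting along edges shows that the density of forced evictions is at most the density of swaps. By the comparison between the two trees, forced evictions have mass at most $\frac14$, as round 2 requires.

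Before either round of cycle $t$, the mass of $I$ is at most $\kappa-4+\log\frac{t+3}{3}$, and the old mass is at least $\kappa/2$. The eligible mass in round 1 is therefore at least
$$(1-o(1))\,\frac{e^4(1-e^{-1/4})}{8}\cdot\frac3{t+3}\ge\frac3{t+3}.$$
In round 2 it is at least $\frac\kappa2\cdot\frac3{t+3}\ge1$. Both rounds are feasible.

The final mass is at least
$$\kappa-\frac92-o(1)+\sum_{t=1}^{\lfloor\kappa\rfloor}\frac1{t+3}\ge\kappa+\log\kappa-5.9 .$$
Transferring to $\mathbb T_D$ proves the lemma. $\square$

The lemma also applies to any locally defined forest of maximum degree at most $D$. Each vertex uses fresh randomness to simulate virtual branches that complete the forest to copies of $\mathbb T_D$. For the same reason, it suffices to prove the proposition for $r=\lfloor k(\Lambda+2\lambda-8)\rfloor$.

**Removing label classes.** Write $\gamma=\log r$. Suppose that the unlabeled set $U$ has density $x\ge\gamma^{-3}$, and put $D=\lceil xr+r^{2/3}\rceil$. By Proposition 2.3, the vertices with $\deg_U>D$ have density at most $4xr^{-1/3}$. Apply Lemma C.1 to the rest of $U$. This gives a new label class of density at least
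$$\frac{\gamma+\log\gamma+\log x-6-o(1)}{r}.$$
The error is uniform in $x$, and the main term increases with $x$. The density therefore falls below $\gamma^{-3}$ after at most
$$1+\int_{\gamma^{-3}}^1\frac{r\,dx}{\gamma+\log\gamma+\log x-6-o(1)}\le\frac r{\gamma+\log\gamma-7-o(1)}$$
labels. Here we used $\int_0^1\log(1/x)\,dx=1$.

**Labeling the remainder.** By Proposition 2.3 and Cauchy–Schwarz, a locally defined set of density $x\le\gamma^{-3}$ has average internal degree at most $xr+2\sqrt r\le2r/\gamma^3$. Removing its vertices of internal degree at most $4r/\gamma^3$ therefore removes at least half of it. Repeat until the remaining density is at most $\varepsilon/2$.

Label the removed layers greedily in reverse order, using $\lfloor4r/\gamma^3\rfloor+1$ further labels. Within a layer, follow independent uniform priorities from a finite range, and skip vertices tied with a neighbor. If the range is large enough, the skipped density is at most $\varepsilon/2$.

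Since $\gamma+\log\gamma=\Lambda+2\lambda+o(1)$, the total number of labels is at most $r/(\Lambda+2\lambda-7-o(1))\le k$. $\square$

### C.2 Proof of Proposition 4.2

We first show that the layers (3) can approximate general sum-aggregation message passing. Regard a row $Y\in\Delta_d$ as storing *registers* $z_c=\log Y_c-\log Y_d$ for $c<d$. Unused registers keep every width at least $k$.

**Affine maps.** One layer applies any affine map to the registers exactly. The matrix $\boldsymbol U$ supplies the linear part. A matrix $\boldsymbol V$ with equal rows supplies the constant, because $\boldsymbol W\boldsymbol Y\mathbf 1=r\mathbf 1$.

**Nonlinearity and aggregation.** Subtract a large constant from all registers except one, say $z_c$. As the constant grows, uniformly on bounded inputs,
$$-\log Y_d\to\log(1+e^{z_c}),\qquad Y_c\to\frac{e^{z_c}}{1+e^{z_c}}.$$
The next layer undoes the shift. It can also store the first quantity, or the sum of the second over all neighbors, in a new register.

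The softplus function is not a polynomial. These operations therefore approximate any continuous update of the registers uniformly on compact sets (Leshno et al., 1993). After an affine rescaling and an application of the inverse sigmoid, they also approximate the neighbor sum of any continuous function. The same holds for finite compositions.

**Simulating the algorithm.** The remaining argument is standard (Morris et al., 2019; Abboud et al., 2021). Generate each seed from the difference of the first two input logits, and quantize this difference into finitely many equiprobable intervals. For a fine enough quantization, the following hold with probability at least $1-\varepsilon/3$:

- the quantized values in the algorithm's ball are distinct;
- by martingale convergence, a fixed function of the quantized ball equals the algorithm's output.

In each round, let every node append to its state the sum of the one-hot encodings of its neighbors' states. After as many rounds as the radius, the state determines the unfolded tree of walks. When the quantized values are distinct, this tree determines the quantized ball.

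All these states lie in finite sets, so the updates extend to continuous maps. The quantization also agrees with a continuous map on a compact set that contains all inputs in the ball with probability at least $1-\varepsilon/3$. Finally, output a large multiple of the one-hot encoding of the computed label as logits. With sufficiently accurate approximations, the sampling error is at most $\varepsilon/3$. $\square$

### C.3 Proof of Theorem 4.3

For $a<2$ and large $k$, we have $r_a\le k(\Lambda+2\lambda-8)$. Apply Proposition 4.1 with accuracy $\varepsilon/4$, and give label 1 to every unlabeled vertex. Then apply Proposition 4.2 with accuracy $\varepsilon/4$.

On $\mathbb T_r$, the resulting network makes an edge monochromatic with probability at most $\varepsilon$. Its depth is finite, so local convergence gives the first claim. The second claim follows from Corollary 3.4 and the same convergence. $\square$
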